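# Counterfactual Stability of Gumbel-Max Structural Causal Models in One Line

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a one-line proof of the theorem of Oberst and Sontag (2019) that the Gumbel-Max structural causal model (SCM) is counterfactually stable. The proof is direct, uses no logarithms, and covers zero probabilities without separate cases. It shortens an argument that was already short, and it rests on the same comparison of two scores. We also show that such scores are always present: a stable mechanism that can sample from every categorical distribution has the same counterfactual distributions as the Gumbel-Max SCM.

## 1 Introduction

Suppose that a patient recovered under one treatment. Could the same patient have died under another? Trial data generally cannot say, since each patient follows only one course of treatment. An answer requires an assumption that links the two courses.

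Oberst and Sontag (2019) proposed one such assumption, *counterfactual stability*: an observed outcome can give way only to an outcome whose probability was multiplied by a larger factor. Their main theorem says that the Gumbel-Max SCM has this property. Their proof, the simplest earlier one that we know, passes to the contrapositive, extracts noise values satisfying two strict inequalities, subtracts these inequalities, and removes the logarithms.

Our *first* contribution replaces those steps with one chain. The model selects the category $\ell$ with the largest score $p_\ell W_\ell$, where $W_\ell>0$ is noise. Suppose that $i$ was selected, and that an intervention multiplies $p_i$ by $r$ and $p_j$ by at most $r$. Then

$$p'_jW_j\;\le\; r\,p_jW_j\;\le\; r\,p_iW_i\;=\;p'_iW_i ,$$

so $j$ does not overtake $i$.

The gain is modest. This proof has fewer steps and needs no care with $\log 0$, but its idea is the one that Oberst and Sontag describe informally after their theorem. We have not found a simpler proof based on a different idea.

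Our *second* contribution is a converse. Any stable mechanism that handles all categorical distributions must select the largest of some scores $p_\ell W_\ell$, and must agree in law with the Gumbel-Max SCM. For mechanisms of this kind, this answers the uniqueness question that closes the original paper. The one-line proof does not depend on the converse.

Section 2 fixes the definitions, and Section 3 states the results. Section 4 covers earlier work, and Section 5 gives two examples. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Structural Causal Models

**Notation:** The outcome $Y$ takes one of $k\ge2$ values, and $\Delta$ is the set of probability vectors on these values. Zero entries are allowed throughout.

An SCM writes $Y$ as a function of its parents and of exogenous noise. We consider interventions $I,I'$ that fix the parents of $Y$.[^1] Evaluating the function on the same noise gives outcomes $Y_I$ and $Y_{I'}$, whose distributions we denote by $\mathbf p$ and $\mathbf p'$.

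**Definition 1 (Counterfactual Distribution).** For $p_i>0$, the counterfactual probability of $j$ under $I'$, given that $i$ was observed under $I$, is

$$P^{\mathcal M\mid Y_I=i;\,I'}(Y=j)=\frac{P(Y_I=i,\;Y_{I'}=j)}{p_i}.$$

[^1]: This is the setting of the original theorem, whose proof inserts $\mathbf p$ and $\mathbf p'$ directly into the mechanism. In a Markov decision process, it means fixing the state and the action. Averaging over a random parent would make the theorem false. For instance, if $X$ is a fair coin and $Y=T\oplus X$, then changing $T$ preserves the distribution of $Y$ but always changes its value.

### 2.2 Monotonicity for Binary Outcomes

**Definition 2 (Monotonicity; Pearl, 2009).** Let $Y$ and $T$ take values in $\{0,1\}$, and write $Y_t$ for the outcome under $do(T=t)$. The SCM is *monotonic* if, for all $t,t'$,

$$\mathbb E[Y_{t'}]\ge \mathbb E[Y_t]\quad\Longrightarrow\quad P(Y_t=1,\;Y_{t'}=0)=0 .$$

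As in the proofs of Oberst and Sontag, noise values in a set of probability zero are disregarded.

## 3 Gumbel-Max SCMs

We first recall counterfactual stability and its binary case, then treat the Gumbel-Max SCM, and finally state the converse. Theorems 1 and 2 are due to Oberst and Sontag and keep their original numbers.

### 3.1 Counterfactual Stability

**Definition 3 (Counterfactual Stability).** An SCM is *counterfactually stable* if the following holds for all $I,I'$ and all $i\ne j$ with $p_i>0$. Writing $r=p'_i/p_i$,

$$p'_j\le r\,p_j\quad\Longrightarrow\quad P(Y_I=i,\;Y_{I'}=j)=0. \tag{1}$$

By Definition 1, the conclusion says that $j$ has counterfactual probability zero. When $p_j>0$, the hypothesis is exactly the original condition $p'_i/p_i\ge p'_j/p_j$. When $p_j=0<p'_j$, both hypotheses fail. When $p_j=p'_j=0$, the original ratio is undefined, and (1) imposes the conclusion. Thus Definition 3 has the full strength of the original under any convention for $0/0$.

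**Theorem 1.** *For binary $Y$ and $T$, counterfactual stability implies monotonicity.*

The reason is that if the probability of $Y=1$ does not fall, then $r\ge1$ for that outcome, while the probability of $Y=0$ does not rise.

### 3.2 Stability of the Gumbel-Max SCM

**Definition 4 (Gumbel-Max SCM).** Let $g_1,\dots,g_k$ be independent standard Gumbel variables, shared by all interventions, and put $W_\ell=e^{g_\ell}$. The outcome under $I$ is

$$Y_I=\arg\max_\ell\; p_\ell W_\ell .$$

This is the usual rule $\arg\max_\ell(\log p_\ell+g_\ell)$, exponentiated. The rule is well defined because the maximizer is almost surely unique: the largest score is positive, and the positive scores are independent with continuous distributions.

**Theorem 2.** *Every Gumbel-Max SCM is counterfactually stable.*

The proof is the chain displayed in Section 1: a score that starts no higher, and is multiplied by no more, ends no higher. It applies to any positive noise for which the maximizer is almost surely unique. The Gumbel law serves only to give $Y_I$ the distribution $\mathbf p$.

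### 3.3 Uniqueness of the Gumbel-Max SCM

A Gumbel-Max mechanism can be specified before the transition probabilities are known, since it accepts any vector in $\Delta$. We give this feature a name.

**Definition 5 (Universal Mechanism).** A *universal mechanism* is a family $(Y_{\mathbf p})_{\mathbf p\in\Delta}$ of random variables on one probability space, where $Y_{\mathbf p}$ has distribution $\mathbf p$. It is *counterfactually stable* if (1) holds for every pair $Y_{\mathbf p},Y_{\mathbf p'}$.

**Theorem 3.** *Let $(Y_{\mathbf p})$ be a counterfactually stable universal mechanism. For any $\mathbf p^1,\dots,\mathbf p^m\in\Delta$, the joint distribution of $Y_{\mathbf p^1},\dots,Y_{\mathbf p^m}$ is that of the Gumbel-Max SCM.*

Once the noise is fixed, stability gives each category a threshold at which it displaces a reference category. The reciprocals of these thresholds act as the weights $W_\ell$, and the prescribed marginals determine their joint law.

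## 4 Related Work

The closest work is Oberst and Sontag (2019), who introduced counterfactual stability and the Gumbel-Max SCM. Corvelo Benz and Gomez Rodriguez (2022) extend the stability theorem to groups of experts who share noise.

The product form in Definition 4 is the standard exponential race, since the variables $1/W_\ell$ are independent unit exponentials. Moulton and Jiang (2018) and Angel and Spinka (2019) use it to couple many distributions at once. To compute the probability that two samples agree, Moulton and Jiang rescale the two vectors to match in one coordinate. Our factor $r$ performs the same rescaling. Lorberbom et al. (2021) compute this probability in the causal setting, and our universal mechanisms are essentially their implicit couplings.

Haugh and Singal (2023) show that, within a given finite model, stability does not single out the Gumbel-Max SCM. Lally et al. (2026) give closed-form bounds on the counterfactual probabilities that stability permits in a given Markov decision process. These results are consistent with Theorem 3, which assumes stability across the whole simplex. Ravfogel et al. (2025) justify Gumbel noise within a Thurstone choice model, in the tradition of Yellott (1977). That approach assumes an argmax of independently perturbed scores, whereas Theorem 3 derives the argmax form.

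In logarithmic coordinates, stability is a strict form of *weak monotonicity* from mechanism design. Weakly monotone rules are known to maximize value minus price on unrestricted domains (Roberts, 1979) and on convex domains (Saks and Yu, 2005). The deterministic part of our proof of Theorem 3 is a version of this known fact, which we prove directly. We are not aware of an earlier application of it to counterfactual stability.

## 5 Examples

### 5.1 A Category of Probability Zero

Section 3.1 of Oberst and Sontag considers

$$\mathbf p=(0.25,\,0.25,\,0.3,\,0.2),\qquad \mathbf p'=(0,\,0.25,\,0.25,\,0.5),$$

with observed outcome $2$. Here $r=1$, so the score of category $2$ is unchanged. The scores of categories $1$ and $3$ fall, which leaves $2$ and $4$ as the only possible counterfactual outcomes. The entry $p'_1=0$ is treated like any other.

### 5.2 Two Interventions Do Not Force Uniqueness

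Let $\mathbf p=(\tfrac13,\tfrac13,\tfrac13)$ and $\mathbf p'=(\tfrac16,\tfrac13,\tfrac12)$. Let $(Y_I,Y_{I'})$ equal $(1,1),(1,3),(2,2),(3,3)$ with probabilities $\tfrac16,\tfrac16,\tfrac13,\tfrac13$. The only change of outcome goes from the smallest ratio $p'_\ell/p_\ell$ to the largest, so this model is stable in both directions. It never produces the pair $(1,2)$.

The Gumbel-Max SCM produces $(1,2)$ whenever $\mathbf W$ is close to $(4,3,1)$, an event of positive probability. By Theorem 3, the first model cannot be extended to a stable universal mechanism.

## 6 Conclusion

Stability of the Gumbel-Max SCM follows from multiplying the observed comparison of two scores by a single ratio. Conversely, stability on the whole simplex forces the Gumbel-Max counterfactuals, while stability on two distributions need not. It remains to determine which intermediate families of distributions are rich enough to identify the counterfactuals.

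## Appendix

## A Omitted Proofs

**Theorem 1.** *For binary $Y$ and $T$, counterfactual stability implies monotonicity.*

*Proof.* Let $\mathbf p,\mathbf p'$ be the distributions of $Y_t,Y_{t'}$, with $p'_1\ge p_1$. If $p_1=0$, there is nothing to prove. Otherwise $r=p'_1/p_1\ge1$, so $p'_0\le p_0\le rp_0$, and (1) gives $P(Y_t=1,\,Y_{t'}=0)=0$. ∎

**Theorem 2.** *Every Gumbel-Max SCM is counterfactually stable.*

*Proof.* Let $j\ne i$ satisfy $p'_j\le rp_j$, where $r=p'_i/p_i\ge0$. Whenever $Y_I=i$,

$$p'_jW_j\;\le\; r\,p_jW_j\;\le\; r\,p_iW_i\;=\;p'_iW_i .$$

Since $Y_{I'}$ is almost surely the unique maximizer of $p'_\ell W_\ell$, we get $P(Y_I=i,\,Y_{I'}=j)=0$. ∎

**Theorem 3.** *Let $(Y_{\mathbf p})$ be a counterfactually stable universal mechanism. For any $\mathbf p^1,\dots,\mathbf p^m\in\Delta$, the joint distribution of $Y_{\mathbf p^1},\dots,Y_{\mathbf p^m}$ is that of the Gumbel-Max SCM.*

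*Proof.* Label the categories $1,\dots,k$. Let $F$ consist of the nonnegative rationals and the entries of $\mathbf p^1,\dots,\mathbf p^m$, and let $D=F^k\setminus\{0\}$. For $w\in D$, let $f(w)$ be the outcome assigned to $w/\sum_\ell w_\ell$. Since $D$ is countable, the following hold simultaneously outside one null set:

1. $w_{f(w)}>0$ for every $w\in D$.
2. If $v,w\in D$, $f(w)=i$ and $f(v)=j\ne i$, then $v_jw_i>v_iw_j$.
3. Every category equals $f(w)$ for some $w\in D$ with all entries positive.

Property 1 follows from the marginals, and property 2 is stability. For property 3, take $w_\ell=n$ and all other entries equal to $1$. Then $P(f(w)=\ell)=n/(n+k-1)$, which tends to $1$. We work outside the null set from now on.

**Thresholds.** Define the random variables

$$T_\ell=\sup\{w_\ell/w_k:\ w\in D,\ f(w)=k\}.$$

Then $T_k=1$, and $T_\ell>0$ by property 3. If $f(v)=\ell\ne k$, property 2 gives $v_\ell>v_k\,w_\ell/w_k$ for every $w$ with $f(w)=k$. Choosing such a $v$ with positive entries shows that $T_\ell<\infty$. For any such $v$, taking the supremum over $w$ then gives $v_\ell\ge v_kT_\ell$.

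In terms of the scores $s_\ell(v)=v_\ell/T_\ell$, we therefore have, for every $v\in D$:

- (a) if $f(v)=k$, then $s_\ell(v)\le s_k(v)$ for all $\ell$;
- (b) $s_{f(v)}(v)\ge s_k(v)$.

**The outcome has the largest score.** Suppose that $f(w)=j$ but $s_i(w)>s_j(w)$. Then $j\ne k$ by (a), and $i\ne k$ by (b). Choose a rational $c$ with $s_j(w)<c<s_i(w)$, and define $v\in D$ by

$$v_i=w_i,\qquad v_j=w_j,\qquad v_k=c,$$

with all other entries zero. At $v$, category $k$ scores $c>0$, category $i$ scores more, and every other category scores less. So (a) and (b) force $f(v)=i$. Property 2 now gives $v_iw_j>v_jw_i$, which is impossible because the two sides are equal. Hence

$$f(w)\in\arg\max_\ell\; w_\ell/T_\ell\qquad\text{for every }w\in D. \tag{2}$$

**The law of the thresholds.** Fix $x\in(0,\infty)^{k-1}$, and take positive rational vectors with $x^-<x<x^+$ in every coordinate. By (2),

$$\{f(x^+,1)=k\}\;\subseteq\;\{T_\ell>x_\ell\text{ for all }\ell<k\}\;\subseteq\;\{f(x^-,1)=k\}.$$

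The outer events have probabilities $1/(1+\sum_\ell x^\pm_\ell)$. Letting $x^\pm\to x$ gives

$$P(T_\ell>x_\ell\text{ for all }\ell<k)=\frac1{1+\sum_{\ell<k}x_\ell}.$$

In the Gumbel-Max SCM, the variables $E_\ell=1/W_\ell$ are independent unit exponentials, so

$$P(E_\ell/E_k>x_\ell\text{ for all }\ell<k)=\mathbb E\Big[e^{-E_k\sum_{\ell<k}x_\ell}\Big]=\frac1{1+\sum_{\ell<k}x_\ell}.$$

A joint survival function determines the distribution, so $(1/T_\ell)_\ell$ has the law of $(W_\ell/W_k)_\ell$. In particular, the maximizer in (2) is almost surely unique. The common factor $1/W_k$ does not affect it, so applying (2) to $\mathbf p^1,\dots,\mathbf p^m$ proves the theorem. ∎
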